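\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rbot}{\mathbb{R}_\bot}
\newcommand{\Val}{\textnormal{Val}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\suref}{\textnormal{sure}}
\newcommand{\tr}{\textnormal{tr}}
\newcommand{\proj}{\textnormal{proj}}
\newcommand{\ite}[3]{\textnormal{if }#1\textnormal{ then }#2\textnormal{ else }#3}
\newcommand{\Sig}[1]{\boldsymbol{\Sigma}^1_{#1}}
\newcommand{\Del}[1]{\boldsymbol{\Delta}^1_{#1}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\MU}{\mathrm{MU}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Nat}{\textnormal{nat}}
\newcommand{\Any}{\textnormal{any}}
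\newcommand{\Irr}{\textnormal{irr}}

\title{A Measurable Semantics for Stochastic Differential Dynamic Logic without Pre-Chosen Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Measurable Semantics without Pre-Chosen Stopping Times}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Roberts, Kopylov and Nogin gave Stochastic Differential Dynamic Logic a measurable semantics by letting differential equations stop only at countably many times chosen in advance, and by discarding non-measurable terms. We remove both restrictions. We evaluate expressions over countable families of \emph{random} times, and prove in ZFC that the value of every term, program and formula stabilizes, up to null sets, once the family is sufficiently closed. In the resulting measurable semantics, a modality is an attained essential supremum over all measurable choices of real durations.

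We also determine when the literal pathwise semantics, which quantifies over all reals, is measurable under Borel interpretations. For the whole language, this is equivalent to the Lebesgue measurability of all projective sets. For symbol-free formulas with polynomial coefficients and locally closed evolution domains, measurability up to alternation depth $k+1$ is equivalent to that of all $\Sig{k}$ sets. It is thus provable at depth two and independent of ZFC at depth three. The two semantics agree almost surely on these formulas up to depth two. They agree on the whole language exactly when projective relations can be uniformized almost everywhere.

\keywords{Stochastic reasoning \and Dynamic logic \and Hybrid systems \and Measurability \and Projective sets}
\end{abstract}

\section{Introduction}

A safety guarantee for a cyber-physical system in a noisy environment is usually a bound on the probability that something bad ever happens. Such a bound is useful only if the bad outcomes form an event, and if ``ever'' covers every moment at which the system could be observed. These demands pull against each other, because time is uncountable and events are only closed under countable unions.

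Stochastic Differential Dynamic Logic (sDL) was introduced by Platzer~\cite{Pla11} to state and prove such guarantees. Roberts, Kopylov and Nogin~\cite{RKN} added nondeterministic choice, definite descriptions and differential terms. They also found a gap in the original measurability proof, which approximates real times by rational ones. Their own measurability theorems \cite[Theorems 1--3]{RKN} rest on two restrictions. A differential equation may stop only at a countable set of times, fixed with the interpretation. A description or differential whose meaning is not measurable is declared undefined everywhere. The first restriction changes probabilities: it makes it valid that Brownian motion almost surely never reaches $1$. Relaxing the second is listed there as future work.

In this work we remove both restrictions, and we settle when the unrestricted pathwise definition is measurable. We call that definition, in which all quantifiers range over $\R$, the \emph{real-time semantics}.
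\begin{itemize}
\item In ZFC, the whole language has a measurable \emph{stable semantics}, defined up to null sets in each state. It depends on no choice of times and discards no terms (Theorem~\ref{thm:stable}). Its modalities range over all measurable choices of real durations, and an optimal choice exists (Theorem~\ref{thm:optimal}).
\item Under Borel interpretations, the real-time semantics of all formulas is measurable if and only if all projective sets are. For two fragments the equivalence holds level by level (Theorem~\ref{thm:real}). In particular, for symbol-free formulas with polynomial coefficients and locally closed domains, ZFC proves measurability for two alternating blocks of modalities, and does not decide it for three. In G\"odel's universe $L$, no extension of the probability measure repairs the failure (Theorem~\ref{thm:noext}).
\item Under Borel interpretations, agreement of the two semantics is equivalent to a uniformization principle (Theorem~\ref{thm:agree}). In both fragments, ZFC proves agreement at every depth at which it proves real-time measurability.
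\end{itemize}

The closest positive result we know of is due to Ikeda, Yamagata and Kihara~\cite{IYK}, who prove measurability for all continuous-time formulas of metric temporal logic. There, nested operators move along a single path. Nested sDL modalities choose independent real parameters, and by our results the analogous theorem for sDL cannot be proved in ZFC.

Several of our tools are borrowed. Quantifying over random variables and gluing witnesses comes from Scott's Boolean-valued models~\cite{Scott}; see also~\cite{Keisler}. Evaluating a formula in all sufficiently closed countable substructures follows Kueker~\cite{Kueker}. M\"uller and Schlicht~\cite{MS} prove that uniformization up to null sets is equivalent to absoluteness between the universe and random extensions of countable elementary submodels. Theorem~\ref{thm:agree} is a counterpart of this for sDL, and its induction follows the same pattern. Carassus and Ferhoune~\cite{CF} handle nested optimization using projective functions and projective determinacy. That hybrid programs can code first-order definitions over the reals with integers is known~\cite{Pla15}. Our level-by-level results require a coding with the least possible number of alternations, and a matching upper bound in the presence of Brownian noise.

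The remaining sections are arranged as follows. Section~\ref{sec:background} collects the descriptive set theory we use, and Section~\ref{sec:syntax} gives the syntax. Section~\ref{sec:semantics} defines both semantics and states the measurability theorems for the stable one. Section~\ref{sec:pathwise} treats the real-time semantics, and Section~\ref{sec:distribution} compares the two. Section~\ref{sec:conclusion} concludes. The main proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Three-Valued Logic}
The truth values are $\cL=\{\ominus<\oslash<\oplus\}$, read as false, indeterminate and true. Negation reverses the order and conjunction is the minimum. Terms take values in $\Rbot=\R\cup\{\bot\}$, where $\bot$ is an isolated point that absorbs sums and products.

\subsection{Projective Sets}
A subset of a standard Borel space is $\Sig1$ if it is the projection of a Borel set, and $\Sig{k+1}$ if it is the projection of the complement of a $\Sig k$ set. It is $\Del k$ if it and its complement are $\Sig k$, and \emph{projective} if it is $\Sig k$ for some $k$. Let $J$ be the set of irrationals in $(0,1)$, which is homeomorphic to $\N^\N$. We use the following facts.
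\begin{description}
\item[(F1)] $\Sig k$ is closed under countable unions and intersections, Borel preimages and projections. $\Del{k+1}$ is a $\sigma$-algebra containing $\Sig k$. The $\Del k$-measurable maps are closed under composition. Writing $\Sig0$ for ``open'', each $\Sig{k+1}$ subset of $J^r$ is the projection of the complement of a $\Sig k$ subset of $J^{r+1}$ \cite[\S14, \S37]{Kechris}.
\item[(F2)] (Arsenin--Kunugui) If $Y$ is Polish and $B\subseteq X\times Y$ is Borel with $\sigma$-compact sections $B_x$, then its projection $\proj\,B\subseteq X$ is Borel \cite[18.18]{Kechris}.
\item[(F3)] (Kond\^o) A co-analytic relation contains the graph of a function with the same domain, and this graph can be taken co-analytic. The same holds for $\Sig2$ \cite[\S36, \S38]{Kechris}.
\item[(F4)] If $V=L$, then $J$ has a well-order $\prec$ of type $\omega_1$ for which the relation ``$e\in J^\N$ enumerates $\{y: y\preceq x\}$'' is $\Sig2$ \cite[Ch.~25]{Jech}.
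\end{description}

For $k\ge1$ we consider two principles.
\begin{description}
\item[$\LM_k$:] Every $\Sig k$ set of reals is Lebesgue measurable. Equivalently, by the isomorphism theorem for measures \cite[17.41]{Kechris}, every $\Sig k$ set is measurable for every completed Borel probability measure.
\item[$\MU_k$:] For every $\Sig k$ set $B\subseteq X\times Y$ and Borel probability measure $\mu$ on $X$, there are a Borel set $X_0\subseteq X$ and a Borel map $f:X_0\to Y$ such that the graph of $f$ lies in $B$ and $\proj\,B\setminus X_0$ is $\mu$-null.
\end{description}
Clearly $\MU_k$ implies $\LM_k$. ZFC proves $\MU_1$, by the theorems of Jankov--von Neumann and Lusin \cite[18.1, 21.10]{Kechris}. By (F3), $\MU_2$ is equivalent to $\LM_2$, which fails in $L$ and holds under Martin's axiom with $\lnot$CH~\cite{Jech,MartinSolovay}. $\LM_3$ implies that $\aleph_1$ is inaccessible in $L$~\cite{Shelah}. All $\MU_k$ hold in the model of ZFC that Solovay built from an inaccessible cardinal~\cite{Solovay}, and they follow from projective determinacy \cite[\S38, \S39]{Kechris}. Our unprovability statements assume that ZFC is consistent.

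\section{Syntax}\label{sec:syntax}

\subsection{Terms, Programs and Formulas}
We use the language of~\cite{RKN}:
\begin{align*}
\theta,\kappa ::={}& c\mid x\mid \theta*\kappa\mid\theta+\kappa\mid f(\theta_1,\dots,\theta_d)\mid d_t(\theta)\mid d_{B,x}(\theta)\mid \iota i\,\phi_d\\
\alpha,\beta ::={}& x:=\theta\mid x:=*\mid d\bx=\mathbf b\,dt+\sigma\,dW\ \&\ H\mid \ite H\alpha\beta\\
 &\mid \alpha\cup\beta\mid\alpha;\beta\mid\alpha^*\mid\textbf{skip}\mid\textbf{fail}\mid\gamma\\
\phi,\psi ::={}& \theta\ge\kappa\mid\lnot\phi\mid\phi\wedge\psi\mid p(\theta_1,\dots,\theta_d)\mid\ang\alpha\phi\mid\suref(\phi)
\end{align*}
Here $c$ is a real constant, and $f,p,\gamma$ are function, predicate and program \emph{symbols}. The variables form a countable set $\mathcal V$ that contains $x_t$ and $x_{B,y}$ whenever it contains $x$ and $y$. The description $\iota i\,\phi_d$ names the $i$th coordinate of the unique solution of $\phi_d$ in $d$ reserved variables $\diamond$. The formula $\phi_d$ contains no programs or predicate symbols, and $H$ contains no programs. The \emph{coefficients} $\mathbf b,\sigma$ are a vector and a matrix of terms, and the $H$ of a differential equation is its \emph{evolution domain}.

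The connectives $\vee$, $[\alpha]$ and the other comparisons are the usual abbreviations. We omit zero coefficients and the domain $0\ge0$.

\subsection{Fragments and Alternation Depth}
The stable semantics needs no syntactic restriction. The following fragments serve to classify the real-time semantics.

\begin{definition}
A formula is \emph{regular} if no symbol occurs inside a description, a differential term or an evolution domain. It is \emph{algebraic} if it contains no symbols, all its coefficients are polynomials, and all its evolution domains are \emph{locally closed}. The last condition means that each domain has the form $H_1\wedge H_2$, where $H_1$ is built by $\wedge,\vee$ from weak polynomial inequalities and $H_2$ from strict ones. Either conjunct may be absent.
\end{definition}
Algebraic formulas are regular. They may contain loops, random assignments, and degenerate or explosive equations. Their assignments, conditions and postconditions may contain descriptions and differentials.

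\begin{definition}
Let $E_0=A_0$ be the set of formulas without modalities. Let $E_{k+1}$ be the closure of $A_k$ under $\wedge$, $\vee$, $\suref$ and $\ang\alpha$. Let $A_{k+1}$ be the closure of $E_{k+1}$ under $\lnot$, $\wedge$ and $\suref$. The formulas in $A_k$ have \emph{depth at most $k$}.
\end{definition}
For example, if $\phi\in A_0$ then $[\alpha][\alpha']\ang\beta\phi$ has depth at most two.

\section{Denotational Semantics}\label{sec:semantics}

Fix a complete probability space $(\Omega,\mathcal F,\cP)$ carrying uniform variables $U_n$ on $[0,1]$ and Brownian motions $W_n^x$ ($n\in\N$, $x\in\mathcal V$), all independent. The \emph{canonical} such space is the completed product of their laws.

An \emph{ordinary valuation} is a map $\mathcal V\to\Rbot$ with finitely many real values, together with a counter $n\in\N$ that points to the first unused noise. These form a standard Borel space $S$. Let $\Val=S\cup\{\triangledown,\triangle\}$, where $\triangledown$ marks a crash and $\triangle$ a run that is not allowed. A \emph{state} is a random variable with values in $\Val$.

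For standard Borel $X,Y$, call $g:X\times\Omega\to Y$ \emph{basic} if $\omega\mapsto g(z(\omega),\omega)$ is measurable for every random variable $z$. An \emph{interpretation} $I$ supplies Borel maps $If:\Rbot^d\to\Rbot$ and basic maps $Ip:\Rbot^d\times\Omega\to\cL$ and $I\gamma:(S\times\R)\times\Omega\to\Val$. The real argument of $I\gamma$ resolves its nondeterminism, and can code the finite bit string that $\gamma$ reads in~\cite{RKN}. We call $I$ \emph{Borel} if these maps are measurable for the product $\sigma$-algebras. We suppress $I$ in the notation.

\subsubsection*{Measurability and Stopping Times.}
In~\cite{RKN} an interpretation also supplies a countable set of durations, and a statement is valid if it holds for all sufficiently large such sets. This does not recover real time. Consider
\begin{equation}\label{eq:hit}
[x:=0;\ dx=dW]\ x\ne1 .
\end{equation}
At each fixed time, Brownian motion differs from $1$ almost surely. So \eqref{eq:hit} has probability one for every countable set of durations. Yet almost every path does reach $1$.

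The time missing here is a single random variable, the hitting time. This suggests keeping the set of times countable but letting it depend on $\omega$. We therefore define the semantics relative to a \emph{range} $D$, with $\mathbb Q\subseteq D\subseteq\R$, which bounds every real quantifier in the definition. The \emph{real-time semantics} is the case $D=\R$.

We also fix three matters that \cite{RKN} leaves informal: which noise is fresh, which summands occur in a differential, and which version of a solution is meant. The last matters because one program can pass uncountably many initial values to the next.

\subsection{Definitions}

At $\triangledown$ and $\triangle$, terms have value $\bot$, formulas have value $\oslash$, and programs change nothing. Below, $v\in S$ has counter $n$.

\subsubsection*{Term Semantics.}
Constants, variables, sums, products and function symbols are evaluated as usual. We put $\sem{\iota i\,\phi_d}^D(v)=y_i$ if $y$ is the only element of $D^d$ for which $\phi_d$ has value $\oplus$ at $v[\diamond\mapsto y]$. If there is no such unique $y$, the value is $\bot$.

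For $g:S\to\Rbot$, let
\[
\partial_xg(v)=\lim_{h\to0,\ h\in D\setminus\{0\}}\frac{g(v[x\mapsto v(x)+h])-g(v)}{h},
\]
with value $\bot$ if $v(x)=\bot$ or there is no real limit. With $g=\sem\theta^D$, It\^o's formula gives
\[
\sem{d_t(\theta)}^D=\sum_x x_t\,\partial_xg+\frac12\sum_{x,y,j}x_{B,j}\,y_{B,j}\,\partial_x\partial_yg,
\qquad
\sem{d_{B,j}(\theta)}^D=\sum_x x_{B,j}\,\partial_xg .
\]
At $v$, each sum runs over the finitely many indices for which $x$, $y$ and the displayed differential variables have real values.

\subsubsection*{Program Semantics.}
A \emph{step} is an assignment, a random assignment, a differential equation, $\textbf{fail}$, a program symbol, or a test $?H$. Each program has a nonempty countable set $\tr(\alpha)$ of \emph{traces}, which are finite words of steps. A step is its own only trace, and $\textbf{skip}$ has the empty trace. The operators $\cup$, $;$ and ${}^*$ act as union, concatenation and Kleene star. The traces of $\ite H\alpha\beta$ are the words in $(?H)\,\tr(\alpha)\cup(?\lnot H)\,\tr(\beta)$.

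A \emph{choice sequence} is a trace with one real parameter for each step, that is, an element of
\[
\cC_\alpha=\bigsqcup_{w\in\tr(\alpha)}\R^{|w|}.
\]
Let $\cC_\alpha(D)$ consist of those whose parameters lie in $D$. For $C\in\cC_\alpha$, the outcome $\sem\alpha^D(v,C,\omega)\in\Val$ is obtained by executing the steps in order. A step with parameter $t$ acts as follows.
\begin{itemize}
\item $x:=\theta$ yields $v[x\mapsto\sem\theta^D(v)]$, or $\triangledown$ if $\sem\theta^D(v)=\bot$.
\item $x:=*$ yields $v[x\mapsto U_n(\omega)]$ with counter $n+1$.
\item $\textbf{fail}$ yields $\triangledown$, and $\gamma$ yields $I\gamma(v,t,\omega)$.
\item $?H$ yields $v$, $\triangledown$ or $\triangle$ when $H$ has value $\oplus$, $\oslash$ or $\ominus$, respectively.
\end{itemize}

Differential equations are solved by pathwise approximation, in the manner of~\cite{Karandikar}. Let $W=(W_n^x(\omega))_{x\in\bx}$, and write $\mathbf b(y),\sigma(y)$ for the values of the coefficients at $v[\bx\mapsto y]$. The $m$th \emph{Euler path} starts at $Y^m_0=v(\bx)$, has nodes $s_i=i2^{-m}$, and satisfies
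\[
Y^m_s=Y^m_{s_i}+\mathbf b(Y^m_{s_i})(s-s_i)+\sigma(Y^m_{s_i})(W_s-W_{s_i})\qquad(s_i<s\le s_{i+1}).
\]
The solution \emph{exists up to} $t\ge0$ if, on $[0,t]$, all but finitely many Euler paths avoid $\bot$ and they converge uniformly. Their continuous limit is denoted by $X$. For locally Lipschitz coefficients this is a version of the It\^o solution (Lemma~\ref{lem:flow}). The outcome is given by the first case that applies:
\begin{enumerate}
\item $\triangle$, if $t<0$, or if the solution exists up to some $s\in D\cap[0,t]$ with $\sem H^D(v[\bx\mapsto X_s],\omega)\ne\oplus$;
\item $v[\bx\mapsto X_t]$ with counter $n+1$, if the solution exists up to $t$;
\item $\triangledown$, if infinitely many Euler paths meet $\bot$ on $[0,t]$;
\item $\triangle$ otherwise, as happens after an explosion.
\end{enumerate}

\subsubsection*{Formula Semantics.}
The formula $\theta\ge\kappa$ has value $\oslash$ if either side is $\bot$, and its classical value otherwise. Predicate symbols are evaluated by $I$, and $\lnot,\wedge$ act as in $\cL$. The value of $\suref(\phi)$ is $\oplus$ if that of $\phi$ is $\oplus$, and $\ominus$ otherwise. Finally,
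\[
\sem{\ang\alpha\phi}^D(v,\omega)=\max_{C\in\cC_\alpha(D)}M^D_{\alpha,\phi}(v,C,\omega),
\]
where, writing $v'=\sem\alpha^D(v,C,\omega)$, the value $M^D_{\alpha,\phi}(v,C,\omega)$ is $\ominus$ if $v'=\triangle$ and is $\sem\phi^D(v',\omega)$ otherwise.

\subsubsection*{Random Times.}
\begin{definition}
A \emph{time family} is a countable set $T$ of real random variables that contains the rational constants. It gives the range $T(\omega)=\{\tau(\omega):\tau\in T\}$. For a state $z$ we write $\sem\phi^T(z)$ for the map $\omega\mapsto\sem\phi^{T(\omega)}(z(\omega),\omega)$. The maps $\sem\theta^T(z)$, $\sem\alpha^T(z,C)$ and $\sem\phi^\R(z)$ are defined likewise.
\end{definition}
Random times need not be adapted. As in~\cite{RKN}, a modality chooses with knowledge of the whole path.

\begin{definition}
A \emph{closure condition} $F$ assigns a countable set of real random variables to every finite tuple of real random variables, including the empty one. A time family $T$ is \emph{$F$-closed} if $F(\bar\tau)\subseteq T$ for every tuple $\bar\tau$ from $T$. A statement holds for \emph{all sufficiently closed $T$} if, for some $F$, it holds for all $F$-closed $T$.
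\end{definition}
Every time family extends to an $F$-closed one, by iterating $F$ countably often. Countably many closure conditions can be met at once, by taking their pointwise union. Constant conditions give ``all sufficiently large $T$'', the quantifier used in~\cite{RKN}.

\subsection{Measurability Theorems}
The next two theorems are proved in Appendix~\ref{sec:proofs}. They hold in ZFC, for the whole language and every interpretation.

\begin{theorem}[Measurability and Stabilization]\label{thm:stable}
Let $z$ be a state, $\theta$ a term, $\phi$ a formula, $\alpha$ a program, and $C$ a random variable with values in $\cC_\alpha$.
\begin{enumerate}
\item For every time family $T$, the maps $\sem\theta^T(z)$, $\sem\phi^T(z)$ and $\sem\alpha^T(z,C)$ are measurable.
\item There are random variables $\sem\theta^\infty(z)$, $\sem\phi^\infty(z)$ and $\sem\alpha^\infty(z,C)$, unique up to null sets, with which these maps agree almost surely for all sufficiently closed $T$.
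\end{enumerate}
\end{theorem}

We call $\sem\cdot^\infty$ the \emph{stable semantics}. Each of its values is computed by one countable family, yet it accounts for all measurable choices.

\begin{theorem}[Optimal Choices]\label{thm:optimal}
Let $z$ be a state with values in $S$. For a random variable $C$ in $\cC_\alpha$, put $z_C=\sem\alpha^\infty(z,C)$. Let $m_C$ equal $\sem\phi^\infty(z_C)$ where $z_C\ne\triangle$, and $\ominus$ elsewhere. Then
\[
\sem{\ang\alpha\phi}^\infty(z)\ge m_C\quad\text{almost surely}
\]
for every $C$, and for some $C$ equality holds almost surely.
\end{theorem}

In Theorem~\ref{thm:stable}, ``sufficiently closed'' cannot be replaced by ``sufficiently large''. The formula $[x:=0;\,dx=dt]\ang{y:=0;\,dy=2\,dt}\,x=y$ is true exactly when the nonnegative part of the range is closed under halving. Any $T$ can be enlarged to achieve this. On the other hand, for all but countably many constants $c>0$ we have $c/2\notin T(\omega)$ almost surely, and then $T\cup\{c\}$ makes the formula almost surely false.

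\section{Pathwise Reasoning}\label{sec:pathwise}

We now ask whether one could simply take $D=\R$ on every path. Call $\phi$ \emph{real-time measurable} if $\sem\phi^\R(z)$ is measurable for every sample space as in Section~\ref{sec:semantics}, every Borel interpretation and every state $z$.

\begin{theorem}[Measurability of Real-Time Semantics]\label{thm:real}
For each $k\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\LM_k$;
\item[(b)] every regular formula of depth at most $k$ is real-time measurable;
\item[(c)] every algebraic formula of depth at most $k+1$ is real-time measurable.
\end{enumerate}
If they fail, there are counterexamples on the canonical space with a constant state. All formulas of the language are real-time measurable if and only if $\LM_k$ holds for all $k$.
\end{theorem}

\begin{corollary}
ZFC proves that regular formulas of depth at most one and algebraic formulas of depth at most two are real-time measurable. For depths two and three, respectively, this is independent of ZFC. For each greater depth, and for the whole language, it is equiconsistent with the existence of an inaccessible cardinal.
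\end{corollary}

Passing to a larger $\sigma$-algebra does not help.

\begin{theorem}[No Extension of the Measure]\label{thm:noext}
Assume $V=L$. There are a constant state $z$ and countably many algebraic formulas $\phi$ of depth at most three such that no probability measure extending $\cP$ is defined on all the sets $\{\sem\phi^\R(z)=\oplus\}$.
\end{theorem}

\begin{remark}
Regularity cannot be dropped from (b). Suppose $A\subseteq[0,1]$ is $\Sig2$ and not Lebesgue measurable. Write $A=\{x:\exists y\ge0\ \forall s\in[0,1]\ p(x,y,s)\}$ with $p$ Borel. Then the depth-one formula
\[
\ang{y:=0;\ dy=dt;\ s:=0;\ ds=dt\ \&\ p(x,y,s)}\ s\ge1
\]
holds in real time exactly for $x\in A$. Terms alone can do the same. By (F3), $A$ is the domain of a function with graph $\{(x,y):\forall s\ f(x,y,s)=0\}$, for some Borel $f$ that vanishes at $s=0$. With named bound variables, the term
\[
\iota y.\ \big(\iota s.\ s=0\vee f(x,y,s)\ne0\big)\ge0
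\]
is then defined exactly for $x\in A$. So the rule of~\cite{RKN} that discards non-measurable terms cannot just be deleted from that semantics.
\end{remark}

\section{Reasoning in Distribution}\label{sec:distribution}

By Theorem~\ref{thm:stable}, every formula has a probability $P(\phi)=\cP(\sem\phi^\infty(z)=\oplus)$ in every state. For states with values in $S$, Theorem~\ref{thm:optimal} gives $P(\ang\alpha\phi)=\max_C\cP(m_C=\oplus)$.

It remains to compare these with real-time probabilities. Call $\phi$ \emph{exact} if $\sem\phi^\infty(z)=\sem\phi^\R(z)$ almost surely, for every sample space, Borel interpretation and state.

\begin{theorem}[Agreement]\label{thm:agree}
For each $k\ge1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\MU_k$;
\item[(b)] every regular formula of depth at most $k$ is exact;
\item[(c)] every algebraic formula of depth at most $k+1$ is exact.
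\end{enumerate}
All formulas of the language are exact if and only if $\MU_k$ holds for all $k$.
\end{theorem}

Thus ZFC proves exactness for regular formulas of depth one and algebraic formulas of depth two. In particular, \eqref{eq:hit} now has probability zero. One level higher, all formulas of the fragment are exact as soon as all are real-time measurable. In Solovay's model, or under projective determinacy, the whole language is exact.

Without any set-theoretic hypothesis, laws that hold over all suitable ranges pass to the stable semantics.

\begin{proposition}[Transfer]\label{prop:transfer}
Fix an interpretation and countably many Borel functions $f_i:\R^{d_i}\to\R$. Suppose that $\sem\phi^D(v,\omega)\le\sem\psi^D(v,\omega)$ for all $v\in S$ and $\omega\in\Omega$, whenever the range $D$ is closed under the $f_i$ and contains the real values of $v$. Then $\sem\phi^\infty(z)\le\sem\psi^\infty(z)$ almost surely, for every state $z$ with values in $S$.
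\end{proposition}
\begin{proof}
Require $T$ to contain the coordinates of $z$, with $\bot$ replaced by $0$, and to contain $f_i(\bar\tau)$ whenever it contains $\bar\tau$. This is a closure condition, and it makes the hypothesis apply to $T(\omega)$ at every $\omega$. Now use Theorem~\ref{thm:stable}.\qed
\end{proof}

For instance, the definition of traces shows that the axioms of~\cite{RKN} for choice, composition, distributivity and unfolding of iteration hold over every range. They therefore hold almost surely in the stable semantics. Closing under subtraction also gives the equivalence of $x\le y$ with $\ang{dx=dt}\,x=y$, which fails for every fixed countable set of durations.

\section{Conclusion}\label{sec:conclusion}

Replacing fixed stopping times by random ones gives all of sDL a measurable semantics in which modalities range over every measurable choice of real durations. The cost is that values are determined only up to null sets, and that they can differ from real-time values when projective uniformization fails. Theorems~\ref{thm:real} and~\ref{thm:noext} show that no semantics which is provably measurable in ZFC can provably agree with real time on all formulas.

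\subsection{Future Work}
Our results concern measurability. We have not established the differential axioms, the integral axiom for random assignment, or the uniform substitution rules of~\cite{RKN} for the stable semantics.

One case of the classification also remains open. Formulas that would be algebraic but for domains that are not locally closed are still regular, so they are real-time measurable at depth one. We do not know whether ZFC proves this at depth two.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The Shape of the Semantics}

We consider families $G=(G^D)_D$ of maps $G^D:X\times\Omega\to Y$, indexed by ranges, where $X$ and $Y$ are standard Borel. We combine them by three operations.
\begin{itemize}
\item \emph{Composition}: $(x,\omega)\mapsto G^D(K^D(x,\omega),\omega)$.
\item \emph{Tupling}: countably many families on $X$ form one family into the product space.
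\item \emph{Maximum}: let $\cC=\bigsqcup_w\R^{d_w}$ be a nonempty countable disjoint union, and put $\cC(D)=\bigsqcup_wD^{d_w}$. For $G$ on $X\times\cC$ with values in $\cL$, let $(\max G)^D(x,\omega)=\max_{C\in\cC(D)}G^D(x,C,\omega)$.
\end{itemize}
Existential quantification over $D^d$ is a special case of the maximum. Let $\cG_0$ consist of the basic maps, viewed as families independent of $D$. It is closed under composition and tupling. Let $\cG_{j+1}$ be the closure of $\cG_j\cup\{\max G:G\in\cG_j\}$ under composition and tupling. Thus any Borel function of countably many members of $\cG_j$ is in $\cG_j$.

\begin{lemma}\label{lem:shape}
The semantics of every term, program and formula lies in some $\cG_j$. Maxima are needed only for descriptions, partial derivatives, evolution domains and modalities.
\end{lemma}
\begin{proof}
We use structural induction. Arithmetic, comparisons, connectives, symbols and all steps other than differential equations are built from earlier maps and basic maps by composition and tupling.

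\emph{Descriptions.} Say that $y\in D^d$ is a solution if $\phi_d$ has value $\oplus$ at $v[\diamond\mapsto y]$. Consider the statements ``there is a solution'', ``there are two distinct solutions'' and, for $q\in\mathbb Q$, ``there is a solution with $y_i<q$''. Each is one maximum. If the first holds and the second fails, the description equals the infimum of those $q$ for which the third holds. Otherwise it is $\bot$.

\emph{Differentials.} Let $g\in\cG_j$, and let $q(h)$ be its difference quotient in $x$ at $v$. For integers $a,b\ge1$ consider the statement: there are nonzero $h,h'\in D\cap(-1/b,1/b)$ such that $q(h)$ and $q(h')$ are not two reals within $1/a$ of each other. This is one maximum. The limit exists exactly when for every $a$ the statement fails for some $b$, and then it equals $\lim_mq(1/m)$. So $\partial_xg\in\cG_{j+1}$ and $\partial_x\partial_yg\in\cG_{j+2}$ for all $x,y$. A differential is a Borel function of $v$ and these countably many values.

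\emph{Differential equations.} Let the coefficients and $H$ lie in $\cG_j$. The value of an Euler path at a node, and the coefficients there, are finite compositions, so they lie in $\cG_j$. Tuple them into one countable array. The statements ``the solution exists up to $s$'' and ``infinitely many Euler paths meet $\bot$ on $[0,s]$'', and the value $X_s$, are Borel functions of $s$, this array and $W$. Indeed, uniform convergence is a Cauchy condition that can be tested at the times $\min(q,s)$ for rational $q\ge0$. Checking the domain takes one maximum over $s$, so the step lies in $\cG_{j+1}$.

\emph{Programs and modalities.} A program has finitely many distinct steps, so they lie in a single $\cG_j$. So does the execution of each trace. Tupling over all traces and selecting the one named by $C$ gives $\sem\alpha\in\cG_j$. On $S$, the formula $\ang\alpha\phi$ denotes $\max M_{\alpha,\phi}$.\qed
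\end{proof}

\subsection{The Stable Semantics}

Write $G^T(z)$ for $\omega\mapsto G^{T(\omega)}(z(\omega),\omega)$. Call $G$ \emph{stable} if for every random variable $z$ two things hold: $G^T(z)$ is measurable for all $T$, and there is a random variable $G^\infty(z)$ that equals $G^T(z)$ almost surely for all sufficiently closed $T$.

Any two closure conditions have a common closed family. Hence $G^\infty(z)$ is unique up to null sets, and it is \emph{local}: $G^\infty(z)=G^\infty(z')$ almost surely on $\{z=z'\}$.

\begin{lemma}\label{lem:stable}
Every member of every $\cG_j$ is stable, and $G\mapsto G^\infty$ commutes with composition and tupling. If $G$ is $\cL$-valued on $X\times\cC$, then $(\max G)^\infty(z)\ge G^\infty(z,C)$ almost surely for every random $C$, with equality for some $C$.
\end{lemma}
\begin{proof}
Basic maps are stable by definition. Tupling preserves stability because countably many closure conditions can be met at once.

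Let $G,K$ be stable. Then $K^T(z)$ is a random variable, so $G^T(K^T(z))$ is measurable. For sufficiently closed $T$ we have, almost surely,
\[
G^T(K^T(z))=G^T(K^\infty(z))=G^\infty(K^\infty(z)).
\]
The first equality holds because $G^T$ acts pointwise. The second is stability of $G$ at the fixed random variable $K^\infty(z)$.

Now let $G$ be stable and $\cL$-valued on $X\times\cC$. At every $\omega$,
\begin{equation}\label{eq:max}
(\max G)^T(z)=\max\{G^T(z,(w,\bar\tau)) : w\text{ an index of }\cC,\ \bar\tau\in T^{d_w}\}.
\end{equation}
This is a countable maximum of measurable maps, so it is measurable.

We next find an optimal choice. Identify $\cL$ with $\{0,1,2\}$. Let $e$ be the supremum of $\mathbb E\,G^\infty(z,C)$ over all random $C$, and choose $C_0,C_1,\dots$ whose expectations tend to $e$. Let $N(\omega)$ be the least $i$ that maximizes $G^\infty(z,C_i)(\omega)$, and put $\hat C=C_N$. By locality, $G^\infty(z,\hat C)=\max_iG^\infty(z,C_i)$ almost surely, so its expectation is $e$. Any $C$ can be glued with $\hat C$ in the same way, and the result has expectation at most $e$. Therefore
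\begin{equation}\label{eq:opt}
G^\infty(z,C)\le G^\infty(z,\hat C)\quad\text{almost surely, for every random }C.
\end{equation}

For each finite tuple $\bar\tau$ of real random variables, choose a closure condition $F_{\bar\tau}$ that ensures $G^T(z,(w,\bar\tau))=G^\infty(z,(w,\bar\tau))$ almost surely, for all $w$ with $d_w=|\bar\tau|$. Let $F(\bar\rho)$ be the union of the sets $F_{\bar\tau}(\bar\tau')$ over the finitely many ways of writing $\bar\rho$ as a concatenation $\bar\tau\bar\tau'$. An $F$-closed $T$ is then $F_{\bar\tau}$-closed for every $\bar\tau$ from $T$. For such $T$, \eqref{eq:max} and \eqref{eq:opt} give $(\max G)^T(z)\le G^\infty(z,\hat C)$ almost surely.

Conversely, a sufficiently closed $T$ contains the countably many coordinates of $\hat C$, padded with zeros, and satisfies $G^T(z,\hat C)=G^\infty(z,\hat C)$ almost surely. Then $\hat C(\omega)\in\cC(T(\omega))$ for every $\omega$, which gives the opposite inequality. So $\max G$ is stable, with $(\max G)^\infty(z)=G^\infty(z,\hat C)$.\qed
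\end{proof}

\begin{proof}[Theorems~\ref{thm:stable} and~\ref{thm:optimal}]
Theorem~\ref{thm:stable} follows from Lemmas~\ref{lem:shape} and~\ref{lem:stable}. Stable values commute with composition and tupling, so $m_C=M^\infty_{\alpha,\phi}(z,C)$. Theorem~\ref{thm:optimal} is then the last claim of Lemma~\ref{lem:stable}.\qed
\end{proof}

\subsection{Upper Bounds}

Fix a formula and a Borel interpretation. A product-measurable map into a standard Borel space involves only countably many events of $\mathcal F$, so it is a Borel function of its other arguments and the indicators of those events. Collect these indicators for the symbols of the formula, together with all $U_n$ and $W_n^x$, into one random variable $\xi$ with values in a standard Borel space $\Xi$. Every basic map used in Lemma~\ref{lem:shape} is a Borel function of its argument and $\xi$.

We accordingly regard each map $G^\R$ built in that lemma as defined on $X\times\Xi$. By (F1) and induction,
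\begin{equation}\label{eq:proj}
G^\R\text{ is }\Del{j+1}\text{-measurable if $G$ is built within }\cG_j.
\end{equation}
For an $\cL$-valued $G$, its \emph{level sets} are $\{G^\R\ge a\}$ for $a\in\{\oslash,\oplus\}$. Call a family $G$ \emph{exact} if $G^\R(z)=G^\infty(z)$ almost surely for every $z$. In that case $G^\R(z)$ is measurable, since $\cP$ is complete.

\begin{lemma}\label{lem:exact}
Basic maps are exact, and composition and tupling preserve exactness. Assume $\MU_k$, and let $\Xi_0\subseteq\Xi$ be Borel with $\xi\in\Xi_0$ almost surely. If $G$ is exact and its level sets are $\Sig k$ over $\Xi_0$, then $\max G$ is exact.
\end{lemma}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:stable}. For the rest, view the two level sets as relations between $X\times\Xi_0$ and $\cC$. Applying $\MU_k$ with the law of $(z,\xi)$ gives selectors $f_\oplus$ and $f_\oslash$. Let $C$ be $f_\oplus(z,\xi)$ where that is defined, otherwise $f_\oslash(z,\xi)$ where that is defined, and otherwise a fixed element. Then $G^\R(z,C)=(\max G)^\R(z)$ almost surely. With $\hat C$ optimal as in Lemma~\ref{lem:stable}, exactness of $G$ gives, almost surely,
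\[
(\max G)^\infty(z)\ge G^\R(z,C)=(\max G)^\R(z)\ge G^\R(z,\hat C)=(\max G)^\infty(z).
\]
So all these values are equal.\qed
\end{proof}

For algebraic formulas we need one null set that serves all initial values. The next lemma is a form of the classical existence theorem for local stochastic flows~\cite{Kunita}. We include the argument because we need it for the particular version defined by Euler paths.

\begin{lemma}\label{lem:flow}
Let $\mathbf b,\sigma$ be locally Lipschitz on $\R^d$. For all Brownian paths in a Borel set of probability one, the set
\[
\Gamma=\{(x,t):\text{the solution from $x$ exists up to }t\}
\]
is open in $\R^d\times[0,\infty)$, and $X_t(x)$ is jointly continuous on $\Gamma$. For each fixed $x$, $X(x)$ is almost surely the It\^o solution up to its explosion time.
\end{lemma}
\begin{proof}
Suppose first that the coefficients are bounded and Lipschitz, with It\^o solution $Z(x)$. Fix a finite time horizon, with supremum norm $\|\cdot\|$, and fix $p>2d$. The standard estimates for the Euler scheme, which follow from the Burkholder--Davis--Gundy and Gronwall inequalities \cite[Ch.~7]{Pages}, are
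\[
\mathbb E\|Y^m(x)-Y^m(y)\|^p\le c\,|x-y|^p,\qquad
\mathbb E\|Y^m(x)-Z(x)\|^p\le c\,2^{-mp/2},
\]
with $c$ independent of $m,x,y$. Put $\delta^m=Y^{m+1}-Y^m$. Both estimates bound its increments, and their geometric mean gives
\[
\mathbb E\|\delta^m(x)-\delta^m(y)\|^p\le c'\,2^{-mp/4}\,|x-y|^{p/2}.
\]
Each $\delta^m$ is continuous in $x$, and $p/2>d$. Kolmogorov's chaining estimate \cite[Theorem I.2.1 and its proof]{RY} bounds the $p$th moment of the oscillation of $\delta^m$ on a cube $Q$ by a fixed multiple of $c'2^{-mp/4}$. With the second estimate at one point of $Q$, we get $\mathbb E\sup_{x\in Q}\|\delta^m(x)\|^p\le c_Q\,2^{-mp/4}$. Thus $\sum_m\sup_Q\|\delta^m\|$ is finite almost surely. So, on a Borel set of probability one, the Euler paths converge locally uniformly in $(x,t)$. The limit is jointly continuous, and equals $Z(x)$ almost surely for each $x$.

In general, for each integer $K\ge1$, multiply the coefficients by a compactly supported Lipschitz cutoff equal to $1$ on the ball of radius $K$. Let $X^K$ be the limit just obtained, and work on the set where convergence holds for all $K$. If either the original or the truncated Euler path stays in this ball on $[0,t]$, then the two coincide there, by induction on the nodes.

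If $\sup_{s\le t}|X^K_s(x)|<K$, the truncated paths eventually stay in the ball. Hence $(x,t)\in\Gamma$ and $X(x)=X^K(x)$ on $[0,t]$. Conversely, if $(x,t)\in\Gamma$, then the original paths are bounded by some $K-1$ on $[0,t]$, and so is $X^K(x)$. Therefore
\[
\Gamma=\bigcup_K\Big\{(x,t):\sup_{s\le t}|X^K_s(x)|<K\Big\}.
\]
This set is open, and $X$ is continuous on it. For fixed $x$, this is the usual construction of the maximal It\^o solution by localization.\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\phi$ be regular and $k\ge1$.
\begin{enumerate}
\item The terms, modality-free formulas and programs occurring in $\phi$ are exact, and their real-time semantics is Borel.
\item If $\phi\in E_k$, its level sets are $\Sig k$.
\item If $\phi$ is algebraic, there is a Borel set $\Xi_0$, containing $\xi$ almost surely, over which the following holds for $\phi$ and its subformulas: level sets are Borel for those in $E_1$, and $\Sig k$ for those in $E_{k+1}$.
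\end{enumerate}
\end{lemma}
\begin{proof}
For finite $\mathcal V_0\subseteq\mathcal V$, the ordinary valuations that are $\bot$ outside $\mathcal V_0$ form the space $\Rbot^{\mathcal V_0}\times\N$. This is a countable disjoint union of Euclidean spaces, which we call \emph{pieces}. Countably many pieces cover $S$.

(1) With $D=\R$, symbol-free terms and symbol-free formulas without modalities are semialgebraic on every piece. This follows by induction from the Tarski--Seidenberg theorem, since unique existence and limits are first-order conditions and the sums in a differential are fixed finite sums on each piece. In a regular formula, the maxima that Lemma~\ref{lem:shape} uses for descriptions and derivatives therefore have Borel arguments and Borel values.

Next consider the maximum that checks a domain $H$. Its argument is the Borel condition that $0\le s\le t$, that the solution exists up to $s$, and that $H$ is not $\oplus$ at $v[\bx\mapsto X_s]$. For fixed $(v,t,\xi)$, the set of such $s$ is the preimage of a semialgebraic set under a continuous path on an interval. Semialgebraic sets are $\sigma$-compact, hence $F_\sigma$, so this preimage is $\sigma$-compact. By (F2) the maximum is Borel.

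No other maxima occur in these expressions. So their semantics is Borel, and Lemma~\ref{lem:exact} with $\MU_1$ shows that it is exact.

(2) We use induction on $k$. Formulas in $A_{k-1}$ have $\Del k$ level sets, by (1) if $k=1$, and by the induction hypothesis and (F1) otherwise. Having $\Sig k$ level sets is preserved by $\wedge$, $\vee$ and $\suref$. If $\psi$ has this property, then so does $M_{\alpha,\psi}$, because $\sem\alpha^\R$ is Borel. Projecting along $\cC_\alpha$ gives the property for $\ang\alpha\psi$.

(3) Regard each differential equation of $\phi$ as a system in all the variables that occur in it, giving zero coefficients to those that do not evolve. Let $\Xi_0$ be a Borel set of full measure on which Lemma~\ref{lem:flow} applies to all these systems, for all values of the counter. Fix a finite $\mathcal V_0$ containing the variables of $\phi$. Put $S_0=(\Rbot^{\mathcal V_0}\times\N)\cup\{\triangledown\}$, with $\triangledown$ isolated. Every step of $\phi$ maps $S_0$ into $S_0\cup\{\triangle\}$.

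We claim that for each $\xi\in\Xi_0$ and each step, the graph
\[
\{(v,t,v')\in S_0\times\R\times S_0:\text{the step with parameter $t$ takes $v$ to $v'$}\}
\]
is $\sigma$-compact. It suffices to check this on each piece. For discrete steps the graph is semialgebraic. For a differential equation there are three cases.
\begin{itemize}
\item Some evolving variable is $\bot$. Then the outcome is $\triangledown$ for all $t\ge0$.
\item The evolving variables are real, but some coefficient is $\bot$. If $H$ is $\oplus$ at $v$, then $t=0$ only advances the counter and $t>0$ yields $\triangledown$. Otherwise the outcome is $\triangle$. The graph is semialgebraic.
\item The evolving variables and the coefficients are real. Then no crash occurs. The map $(v,t,r)\mapsto v[\bx\mapsto X_{rt}]$ is continuous on $\Gamma\times[0,1]$, where $\Gamma$ is the open set given by Lemma~\ref{lem:flow}. Write $H=H_1\wedge H_2$. The condition that $H_1$ holds throughout $[0,t]$ is closed in $\Gamma$. By compactness of $[0,1]$, the condition that $H_2$ holds throughout is open. So we have the graph of a continuous map on a locally closed set, which is $\sigma$-compact.
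\end{itemize}
This proves the claim. Finite products and intersections, projections and countable unions preserve $\sigma$-compactness. Hence each program $\alpha$ of $\phi$ has a $\sigma$-compact graph in $S_0\times\cC_\alpha\times S_0$, for every $\xi\in\Xi_0$.

We now show by induction that, for subformulas in $E_1$, the level sets in $S_0\times\Xi_0$ are Borel and have $\sigma$-compact sections at each $\xi$. For $A_0$ this follows from (1) and semialgebraicity. The property is preserved by $\wedge$, $\vee$ and $\suref$. Suppose it holds for $\psi$, and let $B\subseteq S_0\times\cC_\alpha\times\Xi_0$ be a level set of $M_{\alpha,\psi}$. Then $B$ is Borel by (1). Its section at $\xi$ is obtained by restricting the graph of $\alpha$ to a $\sigma$-compact set of outcomes and projecting, so it is $\sigma$-compact. The sections of $B$ at each $(v,\xi)$ are therefore $\sigma$-compact as well. By (F2), the projection of $B$ along $\cC_\alpha$ is Borel, and its sections at each $\xi$ are again $\sigma$-compact. This projection is the level set of $\ang\alpha\psi$.

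Taking the union over the countably many $\mathcal V_0$ proves the statement for $E_1$. Formulas in $A_1$ then have Borel level sets over $\Xi_0$, and the induction in (2) gives the statement for $E_{k+1}$.\qed
\end{proof}

\subsection{Lower Bounds}

Say that $\phi$ \emph{defines} $A\subseteq J^r$ if, for all $\omega$ and all $v\in S$ in which $x_1,\dots,x_r$ are real, the value $\sem\phi^\R(v,\omega)$ is not $\oslash$ and, when $x=(v(x_1),\dots,v(x_r))$ lies in $J^r$, this value is $\oplus$ exactly for $x\in A$.

\begin{lemma}\label{lem:lower}
Let $k\ge0$ and let $A\subseteq J^r$ be $\Sig k$. Then $A$ is defined by an algebraic formula $\phi_A\in E_{k+1}$. Under a suitable Borel interpretation, it is also defined by a regular formula $\phi_A\in E_k$.
\end{lemma}
\begin{proof}
All auxiliary variables below are fresh. We use the programs
\[
\Nat(a)\equiv a:=0;\,(a:=a+1)^*,\qquad \Any(y)\equiv y:=0;\,dy=dt,
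\]
which choose an arbitrary natural number and an arbitrary nonnegative real.

Let $k=0$, so that $A=O\cap J^r$ with $O\subseteq(0,1)^r$ open. For $a\in\N^r$ and $b\in\N$ consider the box
\[
Q(a,b)=\{x: a_i<bx_i<a_i+2\text{ for all }i\}.
\]
The set $O$ is the union of the boxes it contains: for $x\in O$, take $b$ large and $a_i=\lceil bx_i\rceil-1$. Let $\ell:\N^{r+1}\to\N$ be an injective polynomial, obtained by iterating Cantor's pairing. Define the constant $c=\sum_{j\ge0}c_j2^{-j-1}$, where $c_j=1$ if $j=2\ell(a,b)$ for some $(a,b)$ with $Q(a,b)\subseteq O$, and $c_j=0$ otherwise. Let $\beta$ be the program
\[
s:=c;\ j:=0;\ \big((\ite{2s\ge1}{s:=2s-1}{s:=2s});\ j:=j+1\big)^*.
\]
Infinitely many digits of $c$ vanish. Hence after $j$ rounds $s=\sum_{i\ge0}c_{j+i}2^{-i-1}$, and $2s\ge1$ holds exactly when $c_j=1$. So $A$ is defined by the following formula in $E_1$:
\begin{multline*}
\ang{\Nat(a_1);\dots;\Nat(a_r);\Nat(b);\beta}\\
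\Big(j=2\ell(a,b)\wedge 2s\ge1\wedge\bigwedge_i a_i<bx_i<a_i+2\Big).
\end{multline*}

For the inductive step, membership in $J$ is expressed by the formula
\[
\Irr(y)\equiv 0<y\wedge y<1\wedge\lnot\ang{\Nat(a);\Nat(b)}\,(b+1)y=a,
\]
which lies in $A_1$. If $A$ is $\Sig{k+1}$, then by (F1) we have $A=\{x:\exists y\in J\ (x,y)\notin B\}$ with $B$ in $\Sig k$. Take
\[
\phi_A\equiv\ang{\Any(y)}\,(\Irr(y)\wedge\lnot\phi_B).
\]
Since $\phi_B\in E_{k+1}$, we have $\phi_A\in E_{k+2}$.

For the regular version, replace the base formula and $\Irr$ by two-valued predicate symbols for $O$ and $J$. These lie in $E_0$, so the same recursion saves one level.\qed
\end{proof}

\subsection{The Equivalences}

Let $z_0$ be the constant state in which all variables are $\bot$ and the counter is $0$. For $A\subseteq J$ in $\Sig k$, $k\ge1$, the formula $\ang{x:=*}\phi_A$ lies in the same class $E_k$ or $E_{k+1}$ as $\phi_A$, and
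\begin{equation}\label{eq:event}
\{\sem{\ang{x:=*}\phi_A}^\R(z_0)=\oplus\}\cap\{U_0\in J\}=\{U_0\in A\}.
\end{equation}

\begin{proof}[Theorem~\ref{thm:real}]
Assume $\LM_k$, and let $\phi$ be as in (b) or (c). By Lemma~\ref{lem:upper}, over a set that contains $\xi$ almost surely, the level sets of $\phi$ are Boolean combinations of $\Sig k$ sets. They are thus measurable for the completed law of $(z,\xi)$, and their preimages lie in $\mathcal F$. If all $\LM_k$ hold, the same argument applies to every formula, by~\eqref{eq:proj}.

If $\LM_k$ fails, some $\Sig k$ set $A\subseteq J$ is not Lebesgue measurable. By Fubini's theorem, $\{U_0\in A\}$ is not measurable in the canonical space. By \eqref{eq:event}, the two formulas of Lemma~\ref{lem:lower} yield counterexamples to (b) and (c), and hence to the statement for the whole language.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:noext}]
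We use a definable form of the argument of Banach and Kuratowski~\cite{BK}. Identify $J$ with $\N^\N$. By (F4) and (F3), there is a function $x\mapsto(e^x_n)_{n\in\N}$ with $\Sig2$ graph such that $\{e^x_n:n\in\N\}=\{y:y\preceq x\}$. The sets
\[
A_{n,m}=\{x\in J: e^x_n(n)<m\}
\]
are $\Sig2$, and for each $n$ they increase to $J$ as $m$ grows. Take the state $z_0$ and the algebraic formulas $\ang{x:=*}\phi_{A_{n,m}}\in E_3$.

Suppose a probability measure $\mathcal Q$ extends $\cP$ and is defined on all their truth sets. By \eqref{eq:event} it is defined on each $\{U_0\in A_{n,m}\}$. Choose $h\in\N^\N$ with $\mathcal Q(U_0\in A_{n,h(n)})>1-2^{-n-2}$ for all $n$. Then $A=\bigcap_nA_{n,h(n)}$ satisfies $\mathcal Q(U_0\in A)\ge1/2$. If $x\in A$, then $e^x_n\ne h$ for all $n$, so $x\prec h$. Thus $A$ is countable and $\cP(U_0\in A)=0$, a contradiction.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:agree}]
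Assume $\MU_k$. We prove (b) by induction on the generation of $A_k$, and (c) by induction on that of $A_{k+1}$. Formulas without modalities and programs are exact by Lemma~\ref{lem:upper}(1). Connectives preserve exactness by Lemma~\ref{lem:exact}. Each modality $\ang\alpha\psi$ is applied to some $\psi\in E_k$ in case (b), and to some $\psi\in E_{k+1}$ in case (c). By the induction hypothesis $M_{\alpha,\psi}$ is exact. By Lemma~\ref{lem:upper} its level sets are $\Sig k$, over $\Xi$ or $\Xi_0$ respectively. So $\ang\alpha\psi$ is exact by Lemma~\ref{lem:exact}.

If all $\MU_k$ hold, then \eqref{eq:proj} lets us apply Lemma~\ref{lem:exact} to every maximum in Lemma~\ref{lem:shape}. So every formula is exact.

Conversely, assume (b) or (c), and let $B\subseteq X\times Y$ and $\mu$ be as in $\MU_k$. Embedding $X$ and $Y$ as Borel subsets of $J$, we may assume $X=Y=J$. With the appropriate version of Lemma~\ref{lem:lower}, put
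\[
\psi\equiv\Irr(y)\wedge\phi_B(x,y),\qquad \phi\equiv\ang{\Any(y)}\psi.
\]
Both formulas lie in $E_k$ in the regular case and in $E_{k+1}$ in the algebraic case, so both are exact. Let $\Omega$ be the completed product of $(J,\mu)$ with the canonical space. Let $z$ be the state that assigns the first coordinate to $x$ and otherwise agrees with $z_0$.

In real time, $\phi$ holds exactly where $x\in\proj\,B$. Exactness makes this set an event, so $\proj\,B$ is $\mu$-measurable by Fubini's theorem. Let $\tau$ be the duration in an optimal choice sequence for $\phi$, given by Theorem~\ref{thm:optimal}. We may take $\tau$ to be Borel. Over every range, this choice sets $y$ to $\tau$ if $\tau\ge0$, and yields $\triangle$ otherwise. Exactness of $\phi$ and $\psi$ therefore gives, for almost every $(x,\omega')\in\Omega$,
\[
x\in\proj\,B\iff(x,\tau(x,\omega'))\in B.
\]
By Fubini's theorem we can fix $\omega'$ so that this holds for $\mu$-almost every $x$. Choose a Borel set $X_0\subseteq\proj\,B$ that avoids the exceptional $x$ and has $\mu(\proj\,B\setminus X_0)=0$. Then $f=\tau(\cdot,\omega')$ on $X_0$ witnesses $\MU_k$.

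Finally, if all formulas are exact, then (b) holds for every $k$, and hence so does $\MU_k$.\qed
\end{proof}

\end{document}
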